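# Exactly Design-Unbiased Bayesian Prediction in Finite Populations with Gaussian Network Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the posterior mean of a finite population total can be made exactly design-unbiased, for every population, by a small change in the error variances of the model. The result covers Gaussian regression priors with normal errors and a flat prior on the coefficient of the inclusion probability. These include Bayesian neural networks whose hidden layers are fixed or infinitely wide. The design may be any fixed-size strongly Rayleigh design with inclusion probabilities at most one half. Apart from polynomial scale bounds, we require only that the largest leverage be below $c/\log N$, where $N$ is the population size. The adjusted variances are the fixed point of a contraction and do not depend on the survey variable. The predictor also satisfies a finite-sample oracle inequality with no assumption on that variable, and the order of the leverage condition is necessary for this inequality. Under simple random sampling, with leverages $o(1/\log N)$ and no dominant residual, the credible intervals have at least their nominal design coverage in the limit.

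**KEY WORDS:** Bayesian neural network; Design unbiasedness; Gaussian process; Internal bias calibration; Oracle inequality; Strongly Rayleigh design.

## 1. INTRODUCTION

In the prediction approach to sampling, the total $Y=\sum_{i=1}^N y_i$ is estimated from a sample $s$ of size $n$ by

$$\hat Y=\sum_{i\in s}y_i+\sum_{i\notin s}\hat g(x_i), \tag{1}$$

where $x_1,\dots,x_N$ are known auxiliary vectors and $\hat g$ is a fitted regression function. Liang and Kuk (2004) took $\hat g$ to be the posterior mean of a Bayesian neural network (BNN). They hoped that so flexible a model would largely remove the concern about misspecification. For the population mean they proposed the mean squared error $(1-f)/n$ times the residual variance, where $f=n/N$. Their argument was model-based, but they assessed the method by repeated sampling from fixed populations, and there it showed bias and undercoverage. They ended by asking how the known auxiliary values might be used in training.

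Flexibility does not by itself remove design bias. A fit with $d$ effective parameters can have a bias of order $d/n$ for the mean, which exceeds the standard error once $d\gg\sqrt n$ (Lei and Ding 2021). Three kinds of remedy for design bias are known.

The first is to choose the model to suit the design (Little 1983, 2004). The internal bias calibration of Firth and Bennett (1998) is the general form of this idea and is the closest predecessor of our work. The estimator remains a model-based predictor, but the guarantee is design consistency. Exact unbiasedness is known for special pairs of model and design, notably the one-parameter model that yields the Horvitz–Thompson estimator (Ghosh and Sinha 1990).

The second is to correct the estimator externally. Sample splitting gives exact unbiasedness (Mickey 1959; Sanguiao Sande and Zhang 2021), as does the explicit correction of Chang, Middleton and Aronow (2024). Lei and Ding (2021) and Lu, Yang and Wang (2025) give asymptotic corrections for many covariates. An, Dagdoug, Haziza and Tillé (2026) study model-assisted estimation with general learners. These estimators are no longer the posterior means of their working models.

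The third is to change the design, as in Singh and Srivastava (1980) and Dereziński and Warmuth (2018).

We prove that the first remedy can be made exact, for a prescribed design and for models with up to order $n/\log N$ effective parameters. The prior on the regression function is left as it is, and each error variance is multiplied by a factor close to one. The ordinary posterior mean (1) is then design-unbiased for every $y\in\mathbb R^N$. Under simple random sampling its design variance obeys the formula proposed by Liang and Kuk as an approximate upper bound, with the penalized residual variance of the best network in place of the model variance. The factors depend on all $N$ auxiliary vectors, so this answers their closing question for Gaussian network priors. Posterior learning of finite hidden layers and Student $t$ errors, both of which they used, are not covered.

Leverage-dependent weights have been used to reduce the inversion bias of subsampled matrices (Niu, Liao, Ling and Mahoney 2025). That correction is approximate. We know of no earlier result in which fixed weights remove the design bias of a general regression predictor entirely.

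Section 2 gives the model, the adjustment and the results. Section 3 shows by two examples that both the adjustment and the leverage condition are needed. Section 4 is a brief discussion. The main proofs are in the Appendix.

## 2. DESIGN-UNBIASED ESTIMATION WITH GAUSSIAN NETWORK PRIORS

### 2.1 The Model and the Predictor

Throughout, $y=(y_1,\dots,y_N)$ is fixed, and $E$, var and $P$ refer to the design. The inclusion probabilities are $\pi_i$. Sums without a stated range run over the population. The working model is

$$y_i=\alpha\pi_i+\phi_i'\beta+\epsilon_i,\qquad \beta\sim N(0,\sigma^2I),\qquad \epsilon_i\sim N\Big(0,\ \sigma^2\delta_i\frac{\pi_i^2}{1-\pi_i}\Big), \tag{2}$$

with $\beta$ and the errors independent given $\sigma^2$, and with prior density $1/\sigma^2$ for $(\alpha,\sigma^2)$. The model only defines the procedure and is never assumed to hold. Under simple random sampling the term $\alpha\pi_i$ is an intercept, and $\delta\equiv1$ gives equal error variances.

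The vectors $\phi_i\in\mathbb R^M$ are fixed before sampling. For a network, $\phi_i$ holds the scaled outputs of the last hidden layer at $x_i$, together with any direct connections. The model depends on them only through the matrix $K=(\phi_i'\phi_j)$, so we may take $M\le N$. Every Gaussian process prior with covariance $\sigma^2K$ has this form, including the infinite-width BNN of Neal (1996).

Let $e=(1,0,\dots,0)'$ and $J=\mathrm{diag}(0,1,\dots,1)$, and put

$$u_i=\frac{y_i}{\pi_i},\qquad z_i=\Big(1,\frac{\phi_i'}{\pi_i}\Big)',\qquad \tau_i=\frac{1-\pi_i}{\delta_i}.$$

For any nonempty set $s$ of units, define

$$A_s=J+\sum_{i\in s}\tau_iz_iz_i',\qquad m_s=\sum_{i\notin s}\pi_iz_i,\qquad \hat b_s=A_s^{-1}\sum_{i\in s}\tau_iu_iz_i .$$

The usual conjugate calculation gives the posterior mean

$$\hat Y=\sum_{i\in s}y_i+m_s'\hat b_s=\sum_{i\in s}w_i\frac{y_i}{\pi_i},\qquad w_i=\pi_i+\tau_iz_i'A_s^{-1}m_s. \tag{3}$$

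The posterior of $Y$ is a $t$ distribution with $n-1$ degrees of freedom, centre $\hat Y$ and squared scale $L_sQ_s/(n-1)$, where

$$L_s=\sum_{i\notin s}\frac{\pi_i^2}{\tau_i}+m_s'A_s^{-1}m_s,\qquad Q_s=\min_b\Big\{\sum_{i\in s}\tau_i(u_i-z_i'b)^2+b'Jb\Big\}. \tag{4}$$

If $Q_s=0$ we take it to be the point mass at $\hat Y$.

We measure the size of the model by its largest leverage,

$$h=\max_i z_i'\bar A^{-1}z_i,\qquad \bar A=J+\sum\pi_i(1-\pi_i)z_iz_i' .$$

Always $h\ge1/(e'\bar Ae)\ge1/n$. With $d$ effective parameters and leverages of comparable size, $h$ is of order $d/n$.

Our benchmark for the variance is

$$V(y)=\min_{\alpha,\beta}\Big\{\sum\frac{1-\pi_i}{\pi_i}(y_i-\alpha\pi_i-\phi_i'\beta)^2+|\beta|^2\Big\}. \tag{5}$$

Let $b^\circ=(\alpha^\circ,\beta^{\circ\prime})'$ be the minimizer and let $r_i=u_i-z_i'b^\circ$. A statistician who knew this census fit could use the design-unbiased difference estimator

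$$\hat Y_D=\sum\pi_iz_i'b^\circ+\sum_{i\in s}r_i .$$

### 2.2 Adjustment of the Error Variances

By (3), design unbiasedness amounts to the $N$ equations $E(w_i\mid i\in s)=1$. These are badly conditioned in $\delta$, because a change of $\delta$ along a well-estimated regressor has almost no effect on the weights. We therefore first centre the weights by an offset. For given $\delta$, let

$$\mu=(EA_s^{-1})^{-1}\{e-E(A_s^{-1}m_s)\},\qquad \theta_s=A_s^{-1}(m_s+\mu),\qquad v_i(s)=z_i'\theta_s. \tag{6}$$

The vector $\mu$ is not random. It is chosen so that $E\theta_s=e$, and hence $Ev_i=1$ for all $i$. Define a map $T$ by

$$T_i(\delta)=E\{v_i(s)\mid i\in s\},\qquad i=1,\dots,N. \tag{7}$$

This map involves only the design and the auxiliary information. At a fixed point of $T$ the offset turns out to vanish, so the centred weights are the Bayesian weights themselves.

### 2.3 Design-Based Properties

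A design $p(s)$ is *strongly Rayleigh* if the polynomial $\sum_sp(s)\prod_{i\in s}t_i$ has no zero with all $\mathrm{Im}\,t_i>0$. Examples are simple random, stratified simple random, conditional Poisson and Sampford sampling (Borcea, Brändén and Liggett 2009; Brändén and Jonasson 2012). For a constant $a\ge1$, we assume:

* **(C1)** The design is strongly Rayleigh with fixed size $n$, and $N^{-a}\le\pi_i\le1/2$ for all $i$.
* **(C2)** $|\phi_i|^2\le N^a$ for all $i$.

Write $\eta=(h\log N)^{1/2}$.

**Theorem 2.1** *There are constants $c,C>0$, depending only on $a$, such that (C1), (C2) and $h\log N\le c$ imply the following.*

*(a) $T$ maps $[1/2,3/2]^N$ into itself, with Lipschitz constant at most $C\eta\le1/2$ in the maximum norm. Its unique fixed point $\delta^*$ in this cube satisfies $\max_i|\delta_i^*-1|\le C\eta$.*

*Let $\hat Y$ be the posterior mean (3) with $\delta=\delta^*$.*

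*(b) $E\hat Y=Y$ for every $y\in\mathbb R^N$.*

*(c) With probability at least $1-N^{-10}$, $\max_{i\in s}|w_i-1|\le C\eta$.*

*(d) For every $y\in\mathbb R^N$,*

$$E(\hat Y-\hat Y_D)^2\le C\eta^2V(y),\qquad \mathrm{var}(\hat Y)\le\frac{1+C\eta}{1-\max_i\pi_i}\,V(y). \tag{8}$$

*Under simple random sampling the denominator can be dropped. That is, with $\lambda=f/\{N(1-f)\}$,*

$$\mathrm{var}\Big(\frac{\hat Y}{N}\Big)\le(1+C\eta)\,\frac{1-f}{n}\,\min_{\alpha,\beta}\Big\{\frac1N\sum(y_i-\alpha-\phi_i'\beta)^2+\lambda|\beta|^2\Big\}. \tag{9}$$

We make three comments. First, nothing is assumed about $y$, so the population may contain arbitrary outliers. Second, one set of weights serves all the variables of a survey. Third, $\delta^*$ can be found by iterating $T$ from $\delta\equiv1$, and the error at least halves at each step.

It is not necessary to reach the limit. Along a direction of maximum norm one in the cube, the derivative of $\tau_j$ satisfies $|\dot\tau_j|\le2\tau_j$. The derivative of (3) is

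$$\sum_{j\in s}\dot\tau_j\,(z_j'A_s^{-1}m_s)(u_j-z_j'\hat b_s),$$

which by the Cauchy–Schwarz inequality is at most $2(L_sQ_s)^{1/2}$ in absolute value. Each of $L_s$ and $Q_s$ varies by at most a factor 3 over the cube. Using $\delta$ in place of $\delta^*$ therefore moves $\hat Y$ by at most $6\sqrt n\,\|\delta-\delta^*\|_\infty$ times the posterior scale. After $O(\log n)$ iterations this is negligible.

The next theorem concerns the credible intervals.

**Theorem 2.2** *Consider a sequence of populations under simple random sampling with $f\le1/2$. Suppose that (C2) holds with fixed $a$, that $h\log N\to0$, and that the residuals are not all zero and satisfy*

$$\frac{\max_ir_i^2}{f\sum r_i^2}\to0. \tag{10}$$

*Take $\delta=\delta^*$, fix $\xi>0$, and let $\Phi$ be the standard normal distribution function. Then the equal-tailed credible interval of level $2\Phi(\xi)-1$ covers $Y$ with design probability*

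$$2\Phi\Big(\xi\sqrt{\frac{V(y)}{V(y)-|\beta^\circ|^2}}\Big)-1+o(1).$$

*The coverage is thus at least nominal in the limit, and it tends to the nominal level if $|\beta^\circ|^2=o(V(y))$.*

A few units with unusual auxiliary values can make $h$ large. It suffices to switch the network off at such units.

**Corollary 2.3** *Consider a sequence of simple random samples with $f\le1/2$, and suppose that (C2) holds with fixed $a$. Let $\Gamma=\log\det\{I+(1-f)K/f\}$, and suppose that $(\Gamma+\log N)\log N=o(n)$. Then there is a set of $o(N)$ units, not depending on $y$, such that replacing $\phi_i$ by zero on this set gives $h\log N\to0$. For large $N$, the adjusted posterior mean of the resulting model is exactly design-unbiased for every $y$. Uniformly over $y\in[-1,1]^N$, it satisfies*

$$\mathrm{var}\Big(\frac{\hat Y}{N}\Big)\le\frac{1-f}{n}\Big[\min_{|\alpha|\le1,\ \beta}\Big\{\frac1N\sum(y_i-\alpha-\phi_i'\beta)^2+\lambda|\beta|^2\Big\}+o(1)\Big],$$

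*where the $\phi_i$ on the right are the original ones.*

Since $\Gamma\le M\log(1+N^{a+2})$, the corollary covers every network satisfying (C2) with $M=o(n/\log^2N)$, however the auxiliary values are arranged.

## 3. TWO EXAMPLES

Both examples use simple random sampling with $N=2n$.

### 3.1 The Unadjusted Posterior Can Fail

Let $H$ consist of half the units, and let $y$ be the indicator of $H$. Put $k=n^{-\gamma}$ with $0<\gamma<1/2$. For $i\in H$, let the $\phi_i$ be orthogonal with squared length $k/4$, and let $\phi_i=0$ otherwise. For $b=(\alpha,\beta')'$ we have $b'\bar Ab\ge N\alpha^2/8+|\beta|^2$, so $h\le k+8/N$.

Take $\delta\equiv1$. Given $(\alpha,\sigma)$, the model makes the $u_i$ independent with mean $\alpha$, and with variance $(2+k)\sigma^2$ on $H$ and $2\sigma^2$ elsewhere. Let $\hat p$ be the share of the sample that falls in $H$, and let $\omega=2/(2+k)$. Then

$$\frac{\hat Y-Y}{N}=\frac{\hat p}2+\frac{\omega\hat p}{2(\omega\hat p+1-\hat p)}-\frac12=-\frac{k}{16+4k}+O_P(n^{-1/2}).$$

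Both $Q_s$ and $L_s$ are $O(n)$, so credible intervals for the mean have length $O(n^{-1/2})$. Their coverage tends to zero.

By symmetry the $r_i$ are constant on $H$ and on its complement. They sum to zero and do not vanish, so (10) holds. With $\delta=\delta^*$ the bias is therefore zero and the limiting coverage is at least nominal. The adjustment raises the permissible leverage from about $n^{-1/2}$ to about $1/\log N$.

### 3.2 The Leverage Condition Has the Right Order

Now let $H$ have $m=\lfloor(\log N)/2\rfloor$ units. Take a single feature, equal to $\sqrt N$ on $H$ and zero elsewhere. Conditions (C1) and (C2) hold with $a=1$. Since $z_i'b$ is constant on $H$ and on its complement, $h\le4/m$. Hence $h\log N\le9$ for large $N$.

Suppose that some estimator, of any kind, has mean squared error at most $\sqrt N\,V(y)$ for all $y$. Because $V(0)=0$, it must return zero whenever all observed values are zero. Let $y$ be the indicator of $H$, for which $V(y)\le1/N$. For large $N$ the sample misses $H$ with probability

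$$\prod_{j=0}^{m-1}\frac{n-j}{N-j}\ge e^{-m}\ge N^{-1/2}.$$

The mean squared error is then at least $m^2N^{-1/2}>\sqrt N\,V(y)$, a contradiction. Thus the oracle inequality (9) fails for every estimator if $c$ is replaced by 9.

## 4. DISCUSSION

For the Gaussian models and the designs considered here, one need not choose between a Bayesian predictor and a design-unbiased estimator. A small change in the error variances, determined by the frame and the design, makes one statistic both. Its variance is nearly that of the difference estimator based on the census fit. Applied to each arm of a completely randomized experiment with two equal arms, the construction also gives an exactly unbiased regression-adjusted treatment effect.

The restrictions should be kept in mind. The matrix $K$, including its scale, must be fixed before sampling. If it is tuned on the sample, or if a finite hidden layer is averaged over its posterior, the predictor is nonlinear in $y$ and our argument does not apply. The convergence statement for $T$ assumes exact design expectations, which in practice would be simulated. Whether some comparable change of prior can remove the design bias of networks with learned hidden layers remains open.

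## APPENDIX

Let $F$ be a function defined on sets of sizes $n$ and $n-1$. For $j\in s$, write $D_jF=F(s)-F(s\setminus j)$. Expectations and medians refer to $F(s)$. For $Z>0$, write $\mathrm{Ent}\,Z=E(Z\log Z)-EZ\log EZ$. We quote two results for strongly Rayleigh designs of fixed size $n\ge2$.

**Formula A.1** (Cryan, Guo and Mousa 2021). *If $t$ is obtained by deleting a uniformly chosen unit from $s$, then $\mathrm{Ent}\,E\{Z(s)\mid t\}\le(1-1/n)\,\mathrm{Ent}\,Z(s)$.*

By the chain rule this says that $\mathrm{Ent}\,Z\le nE\,\mathrm{Ent}(Z\mid t)$. Also, $\mathrm{Ent}(Z\mid t)\le E\{Z\log(Z/Z')-Z+Z'\mid t\}$ for every positive function $Z'$ of $t$. Taking $Z=e^{xF(s)}$ and $Z'=e^{xF(t)}$ gives

$$\mathrm{Ent}\,e^{xF}\le E\Big\{e^{xF}\sum_{j\in s}\big(e^{-xD_jF}-1+xD_jF\big)\Big\}. \tag{11}$$

Letting $x\to0$ gives the jackknife inequality

$$\mathrm{var}\,F\le E\sum_{j\in s}(D_jF)^2. \tag{12}$$

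**Formula A.2** (Kaufman, Kyng and Soldà 2022). *Let $X_1,\dots,X_N$ be positive semidefinite $d\times d$ matrices of norm at most $R$, with $E\sum_{i\in s}X_i=I$. Then $P\{\lambda_{\min}(\sum_{i\in s}X_i)\le1/2\}\le d\,e^{-c_0/R}$ for an absolute constant $c_0>0$.*

The first lemma is Herbst's argument (Boucheron, Lugosi and Massart 2013), modified to allow an exceptional set.

**Lemma A.3** *Let $\ell\ge\max(1,\log N)$ and $\gamma>0$. Suppose that $\sum_{j\in s}(D_jF)^2\le\gamma^2$ and $\max_{j\in s}|D_jF|\le\gamma/\sqrt\ell$ on an event $G$ with $P(G^c)\le e^{-20\ell}$. Then*

$$P\{|F-\mathrm{med}\,F|>8\gamma\sqrt\ell\}\le e^{-\ell}.$$

**Proof:** Let $Z$ be $(F-\mathrm{med}\,F)\sqrt\ell/\gamma$ truncated to $[0,8\ell]$, and apply (11) to $Z$ with $0<x\le1$. On $G$ we have $|D_jZ|\le1$ and $\sum_j(D_jZ)^2\le\ell$, so the expression in braces is at most $x^2\ell e^{xZ}$. Off $G$, Taylor's theorem bounds it by $32nx^2\ell^2e^{8\ell}$. Since $n\le e^\ell$ and $Ee^{xZ}\ge1$,

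$$\mathrm{Ent}\,e^{xZ}\le2\ell x^2Ee^{xZ}.$$

Thus the derivative of $x^{-1}\log Ee^{xZ}$ is at most $2\ell$, and $\log Ee^{x(Z-EZ)}\le2\ell x^2$ for $0\le x\le1$. In particular $\mathrm{var}\,Z\le4\ell$. Since $P(Z=0)\ge1/2$, it follows that $EZ\le\sqrt{8\ell}\le3\ell$. Markov's inequality with $x=1$ gives $P(Z=8\ell)\le e^{-3\ell}$. The same argument applies to $-F$. ∎

The increments of the weights are bounded only in terms of the largest weight. The next lemma resolves this circularity.

**Lemma A.4** *Fix $B,k\ge1$, and let $h\ge1/N$. Let $F_1,\dots,F_{2N}$ satisfy $EF_i=0$ and $|F_i(s)|\le N^B$, and put $W=\max\{1,\max_i|F_i(s)|\}$. Suppose that on an event $G$ with $P(G^c)\le2Ne^{-1/(Bh)}$,*

$$\max_{j\in s}|D_jF_i|\le BhW,\qquad \sum_{j\in s}(D_jF_i)^2\le BhW^2\qquad\text{for all }i. \tag{13}$$

*Then there are $c,C>0$, depending only on $B$ and $k$, such that $h\log N\le c$ implies $P(\max_i|F_i|>C\eta)\le N^{-k}$.*

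**Proof:** We take $c$ as small as needed, which also forces $N$ to be large. Put

$$q=\log(2N),\qquad \ell=(B+k+3)\log N,\qquad S=\Big(1+\sum_i|F_i|^q\Big)^{1/q}.$$

Then $W\le S(s)\le1+3\max_i|F_i(s)|$. Let $S_0\ge1$ be a median of $S(s)$.

We first show that $\log S$ is concentrated. Let $p_i=\{|F_i(s)|/S(s)+Bh\}^{q-1}$. By the inequalities of Hölder and Minkowski, $\sum_ip_i\le3(1+3Bh)^q\le8$. On $G$, the mean value theorem and (13) give

$$\Big|\frac{S(s\setminus j)^q}{S(s)^q}-1\Big|\le\frac{q\sum_ip_i|D_jF_i|}{S(s)}\le8qBh\le\frac12 .$$

Hence $|D_j\log S|\le2\sum_ip_i|D_jF_i|/S(s)\le16Bh$. The $p_i$ do not depend on $j$, so the Cauchy–Schwarz inequality gives

$$\sum_j(D_j\log S)^2\le\frac{32}{S(s)^2}\sum_ip_i\sum_j(D_jF_i)^2\le256Bh .$$

For small $c$ we have $P(G^c)\le e^{-420\ell}$ and $21Bh\ell\le1$. Lemma A.3, with $21\ell$ in place of $\ell$ and $\gamma=16\sqrt{Bh}$, then gives $P(S>2S_0)\le e^{-21\ell}$, again for small $c$.

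Next apply Lemma A.3 to each $F_i$, with the event $G\cap\{S\le2S_0\}$ and $\gamma=2S_0\sqrt{Bh}$. It gives $|F_i-\mathrm{med}\,F_i|\le C_1\eta S_0$ except with probability $e^{-\ell}$. Since $EF_i=0$ and $\eta\ge N^{-1/2}$,

$$|\mathrm{med}\,F_i|\le C_1\eta S_0+2N^Be^{-\ell}\le(C_1+1)\eta S_0 .$$

Therefore $\max_i|F_i|\le C_2\eta S_0$ except with probability $2Ne^{-\ell}\le N^{-k}<1/2$. The event on which this bound holds must meet $\{S\ge S_0\}$. It follows that $S_0\le1+3C_2\eta S_0$, and so $S_0\le2$. ∎

### Proof of Theorem 2.1

Constants depend only on $a$ and may change from line to line. Since $h\ge1/n$, a small $c$ forces $n$ to be large.

**Part (a).** Let $\delta\in[1/2,3/2]^N$, so that $1/3\le\tau_i\le2$. A dot denotes the derivative with respect to $\delta$ in a fixed direction of maximum norm at most one. We shall apply Lemma A.4 to the $2N$ functions $v_i-1$ and $\dot v_i$. On sets of size $n-1$ they are defined by (6) with the same $\mu$. They have mean zero, because $Ev_i=1$ for every $\delta$.

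*Crude bounds.* For a nonempty set $t$, a unit $i\in t$ and $b=(\alpha,\beta')'$,

$$b'A_tb\ge|\beta|^2+(z_i'b)^2/3,\qquad \alpha^2\le2(z_i'b)^2+2N^{3a}|\beta|^2 .$$

Together with $|z_i|^2\le1+N^{3a}$, this shows that the eigenvalues of every $A_t$, and hence those of $EA_s^{-1}$, lie in $[N^{-C},N^C]$. Since $|\dot\tau_i|\le2\tau_i$, we also have $-2A_t\preceq\dot A_t\preceq2A_t$. By (6), $|v_i|$ and $|\dot v_i|$ are at most $N^C$ on every sample.

*The good event.* Apply Formula A.2 to

$$X_i=\bar A^{-1/2}\{J/n+(1-\pi_i)z_iz_i'\}\bar A^{-1/2}.$$

These matrices have norm at most $1/n+h\le2h$, and $E\sum_{i\in s}X_i=I$. We obtain an event $G$, with $P(G^c)\le2Ne^{-c_0/(2h)}$, on which $A_s\succeq\bar A/3$.

Put $\rho_{ij}=z_i'A_s^{-1}z_j$, so that $\dot\rho_{ij}=-z_i'A_s^{-1}\dot A_sA_s^{-1}z_j$. Using $\sum_{j\in s}\tau_jz_jz_j'\preceq A_s$ and $\|A_s^{-1/2}\dot A_sA_s^{-1/2}\|\le2$, we find that on $G$

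$$|\rho_{ij}|\le3h,\quad|\dot\rho_{ij}|\le6h,\quad\sum_{j\in s}\tau_j\rho_{ij}^2\le3h,\quad\sum_{j\in s}\tau_j\dot\rho_{ij}^2\le12h. \tag{14}$$

*Deleting one unit.* For $j\in s$ and $t=s\setminus j$, definition (6) gives $A_t(\theta_t-\theta_s)=\{\pi_j+\tau_jv_j(s)\}z_j$. Also $A_t^{-1}z_j=A_s^{-1}z_j/(1-\tau_j\rho_{jj})$. Hence

$$D_jv_i=-\rho_{ij}\kappa_j,\qquad D_j\dot v_i=-\dot\rho_{ij}\kappa_j-\rho_{ij}\dot\kappa_j,\qquad \kappa_j=\frac{\pi_j+\tau_jv_j(s)}{1-\tau_j\rho_{jj}}. \tag{15}$$

On $G$ the denominator of $\kappa_j$ is at least $1/2$. So $|\kappa_j|+|\dot\kappa_j|\le CW$, where $W=\max_i\max(1,|v_i-1|,|\dot v_i|)$. Now (14) and (15) imply (13).

Lemma A.4 shows that, for any fixed $k$ depending only on $a$,

$$P\Big\{\max_i(|v_i-1|+|\dot v_i|)>C\eta\Big\}\le N^{-k}. \tag{16}$$

Conditioning on $i\in s$ multiplies this probability by at most $N^a$. Taking $k$ large and using the crude bounds, we obtain $|T_i(\delta)-1|\le C\eta$ and $|\dot T_i(\delta)|\le C\eta$ throughout the cube. The cube is convex, so part (a) follows from the mean value theorem and Banach's fixed point theorem.

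**Part (b).** Let $\delta=\delta^*$ and $\tilde w_i=\pi_i+\tau_iv_i(s)$. The fixed point equation gives

$$E(\tilde w_i\mid i\in s)=\pi_i+\tau_i\delta_i^*=1 .$$

The equation $A_s\theta_s=m_s+\mu$ can be rearranged as

$$J\theta_s=\sum\pi_iz_i-\sum_{i\in s}\tilde w_iz_i+\mu .$$

Take expectations. The left side becomes $Je=0$, and the two sums cancel. Therefore $\mu=0$, and $\tilde w_i$ is the posterior weight $w_i$ in (3). It follows that $E\hat Y=\sum\pi_iu_i=Y$.

**Part (c).** We have $w_i-1=(1-\pi_i)(v_i/\delta_i^*-1)$. Apply (16) and part (a).

**Part (d).** Write $V=V(y)$. The definition of $b^\circ$ gives

$$V=\sum\pi_i(1-\pi_i)r_i^2+|\beta^\circ|^2,\qquad Jb^\circ=\sum\pi_i(1-\pi_i)r_iz_i .$$

Put $\zeta=\sum_{i\in s}\tau_ir_iz_i-Jb^\circ$, so that $\hat b_s-b^\circ=A_s^{-1}\zeta$. For every vector $b$,

$$|b'E\zeta|=\Big|\sum\pi_i(1-\pi_i)(1/\delta_i^*-1)r_iz_i'b\Big|\le C\eta\,(V\,b'\bar Ab)^{1/2}.$$

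By (12), the variances of the coordinates of $\bar A^{-1/2}\zeta$ sum to at most $h\sum\pi_i\tau_i^2r_i^2\le ChV$. Hence

$$E(\zeta'\bar A^{-1}\zeta)\le C\eta^2V. \tag{17}$$

Let $R=\hat Y-\hat Y_D$, defined by the same formulas on sets of size $n-1$. By part (b), $ER=0$. The predictor $\hat Y(s)$ is linear in $u_j$ with coefficient $w_j$, and it equals $\hat Y(s\setminus j)$ when $u_j=z_j'\hat b_{s\setminus j}$. Thus

$$D_j\hat Y=w_j(u_j-z_j'\hat b_{s\setminus j})=\kappa_j(u_j-z_j'\hat b_s).$$

Since $D_j\hat Y_D=r_j$, we obtain

$$D_jR=(\kappa_j-1)r_j-\kappa_jz_j'A_s^{-1}\zeta .$$

On $G$, outside the exceptional event in (16), we have $|\kappa_j-1|\le C\eta$ for all $j\in s$. There,

$$\sum_{j\in s}(D_jR)^2\le C\eta^2\sum_{j\in s}r_j^2+C\,\zeta'\bar A^{-1}\zeta .$$

On every sample the left side is at most $N^CV$. This follows from the crude bounds, from $r_i^2\le2N^aV$ and $|Jb^\circ|^2\le V$, and from the identity $(1-\tau_j\rho_{jj})^{-1}=1+\tau_jz_j'A_{s\setminus j}^{-1}z_j$. For $k$ large and $c$ small, the remaining samples therefore contribute at most $\eta^2V$ to the expectation. Now (12) and (17) give $ER^2\le C\eta^2V$.

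Finally, (12) gives $\mathrm{var}\,\hat Y_D\le\sum\pi_ir_i^2\le V/(1-\max_i\pi_i)$. Under simple random sampling $\sum r_i=0$, and

$$\mathrm{var}\,\hat Y_D=\frac N{N-1}f(1-f)\sum r_i^2\le\frac N{N-1}V .$$

The triangle inequality for standard deviations yields (8) and (9). ∎

### Proof of Theorem 2.2

Let $V_0=f(1-f)\sum r_i^2=V-|\beta^\circ|^2$. Since $\mu=0$, we have $m_s'A_s^{-1}m_s=f\sum_{i\notin s}v_i$. By (16) and Theorem 2.1(a),

$$L_s=\sum_{i\notin s}\Big(\frac{f^2\delta_i^*}{1-f}+fv_i\Big)=n\{1+o_P(1)\}.$$

Completing the square in (4) gives

$$Q_s=\sum_{i\in s}\tau_ir_i^2+|\beta^\circ|^2-\zeta'A_s^{-1}\zeta .$$

The last term is $o_P(V)$, by (17) and because $P(G)\to1$. By (12) and (10),

$$\mathrm{var}\sum_{i\in s}r_i^2\le f\sum r_i^4=o\Big\{\Big(f\sum r_i^2\Big)^2\Big\}.$$

Hence $Q_s=V\{1+o_P(1)\}$, and the credible interval has half-length $\xi\sqrt V\{1+o_P(1)\}$.

Hájek's central limit theorem states that a standardized simple random sample total is asymptotically normal if the largest squared deviation, divided by $\min(n,N-n)$ times the population variance, tends to zero (Li and Ding 2017, Theorem 1). For the $r_i$ this is condition (10). Together with (8), it gives

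$$\frac{\hat Y-Y}{\sqrt V}=\sqrt{\frac{V_0}V}\,Z_N+o_P(1),$$

where $Z_N$ converges in distribution to $N(0,1)$. The stated coverage follows along every subsequence on which $V_0/V$ converges in $[0,1]$, and hence along the whole sequence. ∎

### Proof of Corollary 2.3

The idea of lowering leverages by altering a few rows is from Cohen *et al.* (2015). We use a simple deletion version of it. Choose $h_0$ with $h_0\log N\to0$ and $(\Gamma+\log N)/(nh_0)\to0$, and put $\omega=f(1-f)$. For a nonempty set $U$ of units, let $\bar A_U=J+\omega\sum_{i\in U}z_iz_i'$. Taking the Schur complement of the first entry shows that

$$\omega\le\det\bar A_U\le\omega Ne^\Gamma .$$

Start with the whole population and remove any $\lceil1/(\omega h_0)\rceil$ units. Then, as long as some remaining unit has $z_i'\bar A_U^{-1}z_i>h_0$, remove it. Each such step multiplies the determinant by $1-\omega z_i'\bar A_U^{-1}z_i\le e^{-\omega h_0}$. While $U$ stays nonempty there can therefore be at most $(\Gamma+\log N)/(\omega h_0)=o(N)$ steps. So the process stops, and the removed set $H$ has $o(N)$ units.

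Set $\phi_i=0$ on $H$. The new matrix $\bar A$ is $\bar A_U+\omega|H|ee'$. The new leverages are at most $h_0$ on $U$, and at most $1/(\omega|H|)\le h_0$ on $H$. Theorem 2.1 now applies.

If $|y_i|\le1$ and $|\alpha|\le1$, the change increases the expression minimized in (9) by at most $4|H|/N=o(1)$. The original minimum is at most one, so the factor $1+C\eta$ is also absorbed in the $o(1)$ term. ∎

## REFERENCES

AN, Z., DAGDOUG, M., HAZIZA, D. and TILLÉ, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

BORCEA, J., BRÄNDÉN, P. and LIGGETT, T.M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22, 521-567.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

BRÄNDÉN, P., and JONASSON, J. (2012). Negative dependence in sampling. *Scandinavian Journal of Statistics*, 39, 830-838.

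CHANG, H., MIDDLETON, J.A. and ARONOW, P.M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica*, 92, 1503-1519.

COHEN, M.B., LEE, Y.T., MUSCO, C., MUSCO, C., PENG, R. and SIDFORD, A. (2015). Uniform sampling for matrix approximation. In *Proceedings of Innovations in Theoretical Computer Science*.

CRYAN, M., GUO, H. and MOUSA, G. (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability*, 49, 506-525.

DEREZIŃSKI, M., and WARMUTH, M.K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19(23), 1-39.

FIRTH, D., and BENNETT, K.E. (1998). Robust models in probability sampling. *Journal of the Royal Statistical Society B*, 60, 3-21.

GHOSH, M., and SINHA, B.K. (1990). On the consistency between model- and design-based estimators in survey sampling. *Communications in Statistics, Theory and Methods*, 19, 689-702.

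KAUFMAN, T., KYNG, R. and SOLDÀ, F. (2022). Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

LEI, L., and DING, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 108, 815-828.

LI, X., and DING, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112, 1759-1769.

LIANG, F., and KUK, A.Y.C. (2004). A finite population estimation study with Bayesian neural networks. *Survey Methodology*, 30, 219-234.

LITTLE, R.J.A. (1983). Estimating a finite population mean from unequal probability samples. *Journal of the American Statistical Association*, 78, 596-604.

LITTLE, R.J.A. (2004). To model or not to model? Competing modes of inference for finite population sampling. *Journal of the American Statistical Association*, 99, 546-556.

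LU, X., YANG, F. and WANG, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics*, 53.

MICKEY, M.R. (1959). Some finite population unbiased ratio and regression estimators. *Journal of the American Statistical Association*, 54, 594-612.

NEAL, R.M. (1996). *Bayesian Learning for Neural Networks*. New York: Springer-Verlag.

NIU, C., LIAO, Z., LING, Z. and MAHONEY, M.W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. In *Proceedings of the International Conference on Machine Learning*.

SANGUIAO SANDE, L., and ZHANG, L.-C. (2021). Design-unbiased statistical learning in survey sampling. *Sankhyā A*, 83, 714-744.

SINGH, P., and SRIVASTAVA, A.K. (1980). Sampling schemes providing unbiased regression estimators. *Biometrika*, 67, 205-209.
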